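\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\A}{{\cal A}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{A One-Share Pairs-Trading Rule with the Least\\ Long-Run Drawdown for Its Profit Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether cutting losses reduces the drawdown of a pairs trader. The spread is a mean-reverting diffusion with constant volatility and a strictly decreasing Lipschitz drift, such as an Ornstein--Uhlenbeck process. The trader is either long one share or flat, and pays a fixed cost per transaction. Drawdown is measured from the highest balance booked on closed trades. For each attainable positive long-run profit rate, we identify a two-threshold rule whose long-run drawdown distribution is stochastically the smallest among all strategies earning that rate. This rule never takes a loss. In the Ornstein--Uhlenbeck case its maximal drawdown up to time $T$ is of order $\sqrt{\log T}$, with the best possible constant. By contrast, every strategy that obeys a fixed stop-loss level and has a positive profit rate suffers a maximal drawdown of order at least $\log T$. A numerical example illustrates the results.
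\end{abstract}

\section{Introduction}

The subject of this paper is the risk of loss in pairs trading. A pairs trader holds one stock long and a related stock short, and profits when the spread between them returns to its usual level; see Gatev et al.\ \cite{GGR}. The customary protection against an adverse move is a stop-loss level $M$. Song and Zhang \cite{SZ} imposed such a level on an Ornstein--Uhlenbeck spread. They gave conditions under which the discounted profit is maximized by buying in an interval $[x_0,x_1]$ and selling on exit from $(M,x_2)$. In their theorem, trading ends when $M$ is reached. In their backtest, it resumes when the spread comes back.

A stop-loss bounds the loss on one trade. Once trading resumes, however, losses can follow one another, and what matters is the drawdown of the account. This suggests a question. Among all the ways of trading the spread that earn a given profit per unit time, which has the smallest drawdown, and does it ever cut a loss?

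Much of the literature on mean reversion trading maximizes expected profit. Threshold rules were shown to be optimal for discounted problems by Zhang and Zhang \cite{ZZ} and by Zervos et al.\ \cite{ZJA}. Bertram \cite{Bertram} computed and optimized their long-run profit rate. A stop-loss appears as a given constraint in \cite{SZ}, in Ekstr\"om et al.\ \cite{ELT}, in Leung and Li \cite{LL}, and in Baviera and Santagostino Baldi \cite{BS}.

The closest work on risk chooses thresholds within a prescribed family of rules. Hol\'y and Tomanov\'a \cite{HT} and Hol\'y and \v{C}ern\'y \cite{HC} optimized Bertram's rule under a bound on the variance of the profit. Ananova et al.\ \cite{ACX} used excursions to obtain the law of the worst loss in a trade, and plotted profit against expected worst loss as the threshold varies. Kaminski and Lo \cite{KL} measured the effect of stop-loss rules on the mean and volatility of returns. Libertini \cite{Lib} found empirically that such rules are ineffective for short-term countertrend strategies. We know of no earlier result that determines the trade-off between profit and drawdown over all strategies in this model.

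We determine this trade-off exactly, for a trader who is long one share or flat and a spread with constant volatility and strictly decreasing Lipschitz drift. Drawdown is measured from the highest booked balance. The competing strategies may use the whole past, so they include trailing stops, time limits, and rules that react to earlier losses. Let $\Pi$ be the stationary distribution function of the spread. To each attainable profit rate $\gamma>0$ corresponds an explicit level $x_\gamma$, and Theorem~\ref{main} shows that any strategy earning $\gamma$ satisfies
\[
\mbox{long-run fraction of time with drawdown above }d\ \geq\ \Pi(x_\gamma-d),\qquad d\geq0.
\]
A rule that buys at $x_\gamma$ and waits for a fixed target attains equality for all $d$ at once. Taking losses at a positive frequency makes every one of these inequalities strict.

We then measure what a fixed stop-loss does to a strategy with a positive profit rate. In the Ornstein--Uhlenbeck case, it replaces the Gaussian tail of the drawdown by one that is at least exponential. It also raises the maximal drawdown from order $\sqrt{\log T}$ to order at least $\log T$. For the rule of \cite{SZ} with resumed trading we find the exact constant.

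The model is set up in \S2. The profit rate of threshold rules is studied in \S3, and their optimality is proved in \S4. Stop-loss strategies are treated in \S5. Numerical values are given in \S6, and \S7 contains closing comments.

\section{Problem Formulation}

Let the price $Z_t$ of the pairs position satisfy
\[
dZ_t=\mu(Z_t)\,dt+\sigma\,dW_t,
\]
with $Z_0$ given. Here $\sigma>0$, and $W$ is a Brownian motion for a filtration satisfying the usual conditions. Throughout the paper, \emph{$\mu$ is Lipschitz and strictly decreasing, and $\mu(b)=0$ for some $b$}. The Ornstein--Uhlenbeck case is $\mu(z)=a(b-z)$ with $a>0$.

Let $\pi$ be the stationary density and $\Pi$ its distribution function. Put
\[
\lambda=\frac{2\mu}{\sigma^2},\qquad f=\frac{\sigma^2}{2}\,\pi,\qquad S(x,y)=\int_x^y\frac{dz}{f(z)}.
\]
Then $f'=\lambda f=\mu\pi$, so $f$ is log-concave, peaks at $b$, and decays at least exponentially. The generator of $Z$ is $\A v=(fv')'/\pi$. We also have
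\begin{equation}\label{ident}
\Big(\frac1\pi\Big)'=-\frac{\mu}{f},\qquad
\Big(\frac{\Pi}{\pi}\Big)'(x)=1-\frac{\mu(x)\Pi(x)}{f(x)}
=\int\frac{(\mu(z)-\mu(x))^+}{f(x)}\,\pi(z)\,dz.
\end{equation}
Thus $\Pi/f$ is increasing. In the same way, $(1-\Pi)/f$ is decreasing.

A \emph{strategy} is a sequence of stopping times $0\leq\tau^b_1\leq\tau^s_1\leq\tau^b_2\leq\cdots\leq\infty$ tending to infinity. One share is bought at $\tau^b_n$ and sold at $\tau^s_n$. Simultaneous transactions are processed in this order. Each transaction costs $K>0$, and both costs of a trade are booked when it closes. Let $h_t\in\{0,1\}$ be the position and $N_t$ the number of trades closed by time $t$. Define
\[
B_n=\sum_{k=1}^n(Z_{\tau^s_k}-Z_{\tau^b_k}-2K),\qquad
Y_t=\int_0^t h_s\,dZ_s-2KN_t,\qquad
P_t=\max_{0\leq n\leq N_t}B_n,
\]
with $B_0=0$. These are the booked balance, the account value including any open trade, and the record balance. Let $U_t=P_t-Y_t$. The \emph{drawdown} is $D_t=U_t^+$. We study
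\[
F_T(d)=\frac1T\int_0^T I_{\{D_t>d\}}\,dt\qquad\mbox{and}\qquad D^*_T=\sup_{t\leq T}D_t.
\]
The problem is to make $F_T(d)$ small as $T\to\infty$, subject to a lower bound on the profit rate $Y_T/T$.

We need three more quantities. Let
\[
H_t(d)=\int_0^t h_sI_{\{U_s>d\}}\,ds.
\]
Let $L_t$ count the trades closed strictly before $t$ at a price not above their purchase price. Finally, let $\tau_T$ be the time of the sale that first brought the balance to $P_T$, with $\tau_T=0$ if $P_T=0$. Immediately after that sale, $U=0$. Clearly $TF_T(d)\geq H_{\tau_T}(d)$ for $d\geq0$.

We use the following standard facts; see \cite{RW}. If $\chi$ is $\pi$-integrable, then $T^{-1}\int_0^T\chi(Z_t)dt\to\int\chi\pi$ a.s. A Brownian integral $m$ with bounded integrand satisfies $\sup_{t\leq T}|m_t|=o(T)$ a.s. It\^o's formula holds for functions with a locally Lipschitz derivative. Since $\int\mu\pi=0$, the first two facts give, a.s.,
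\begin{equation}\label{small}
\sup_{t\leq T}|Z_t|=o(T),\qquad Y_T\leq P_T+o(T).
\end{equation}

\begin{rem}\label{peak}{\rm
One may instead measure drawdown from $\sup_{s\leq t}Y_s$, which counts unrealized gains. This quantity is at least $D_t$, so all our lower bounds apply to it. For the threshold rules below it exceeds $D_t$ by a bounded amount, so Theorems~\ref{maxdd} and~\ref{three} hold for it unchanged. The equality in Theorem~\ref{main} is for $D_t$.}
\end{rem}

\begin{rem}{\rm
As in \cite{SZ}, the position is one share or nothing. We do not allow it to be scaled down continuously as losses mount, which is how Grossman and Zhou \cite{GZ} control drawdown.}
\end{rem}

\section{Properties of the Profit Function}

For $y>x+2K$, let $\Lambda(x,y)$ be the rule that buys as soon as $Z_t\leq x$ and sells as soon as $Z_t\geq y$. Each of its trades is profitable. After the first sale,
\begin{equation}\label{banddd}
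D_t=(x-Z_t)^+.
\end{equation}
The mean passage times from $x$ to $y$ and back are $\int_x^y\Pi/f$ and $\int_x^y(1-\Pi)/f$. Hence, as in \cite{Bertram}, $Y_T/T\to(y-x-2K)/S(x,y)$ a.s. Define
\[
\Gamma(x)=\sup_{y>x+2K}\frac{y-x-2K}{S(x,y)},\qquad g(x)=\frac{\Gamma(x)}{f(x)}.
\]

\begin{lem}\label{profit}
The supremum is attained at a unique point $y(x)$. This point satisfies $y(x)>b$ and $f(y(x))=\Gamma(x)$. The functions $\Gamma$ and $y$ are $C^1$, and
\begin{equation}\label{deriv}
\Gamma'(x)=\frac{g(x)-1}{S(x,y(x))}.
\end{equation}
The function $g$ is strictly decreasing and equals $1$ at a point $x^*<b$. On $(-\infty,x^*]$, the function $\Gamma$ increases strictly from $0$ to its maximum $\gamma^*=\Gamma(x^*)$.
\end{lem}

\pf The ratio is positive and tends to $0$ at both ends of $(x+2K,\infty)$, so it has a maximum. For $G>0$, the function $\xi\mapsto\xi-x-2K-GS(x,\xi)$ equals $-2K$ at $x$. Its derivative $1-G/f(\xi)$ is positive only on an interval around $b$, possibly empty. Therefore $G$ is the maximum and $y$ a maximizer if and only if
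\[
y>\max\{b,x+2K\},\qquad f(y)=G,\qquad y-x-2K=GS(x,y).
\]
Uniqueness follows because $f$ is one-to-one on $(b,\infty)$. The Jacobian of the two equations in $(G,y)$ is $f'(y)S(x,y)\neq0$. The implicit function theorem gives smoothness and (\ref{deriv}).

Next,
\[
g(x)=\max_{L>2K}\ (L-2K)\Big/\int_0^L\exp\Big(-\int_x^{x+u}\lambda(z)dz\Big)du.
\]
Each ratio is strictly decreasing in $x$, hence so is $g$. If $x+L\leq b-1$, the ratio is at least $(L-2K)\lambda(b-1)$, so $g>1$ near $-\infty$. Also $g(b)=f(y(b))/f(b)<1$. This gives $x^*$, and (\ref{deriv}) gives the monotonicity of $\Gamma$.

Finally, suppose that $\Gamma(x)$ stays away from $0$ along a sequence $x\to-\infty$. Then $y(x)$ stays bounded, since $f(y(x))=\Gamma(x)$. But $S(x,b)$ grows exponentially, which forces $\Gamma(x)\to0$, a contradiction. \epf

The next lemma says that profit is a concave function of the fraction of time $\Pi(x)$ spent in drawdown.

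\begin{lem}\label{concave}
The function $\Gamma\circ\Pi^{-1}$ is strictly concave on $(0,\Pi(x^*)]$. For $x\leq x^*$, put
\[
\beta=\Gamma'(x)/\pi(x),\qquad \alpha=\Gamma(x)-\beta\Pi(x).
\]
Then $\alpha>0$ and $\beta\geq0$, with $\beta>0$ if $x<x^*$, and
\begin{equation}\label{tangent}
\Gamma(z)\leq\alpha+\beta\Pi(z)\quad\mbox{for all }z.
\end{equation}
\end{lem}

\pf We show that $\Gamma'/f$ is strictly decreasing on $(-\infty,x^*)$. Fix $x<x^*$, and write $y=y(x)$, $g=g(x)$ and
\[
\varepsilon=g-1,\qquad L=y-x-2K,\qquad m=\lambda(x),\qquad n=-\lambda(y).
\]
These four numbers are positive. Lemma~\ref{profit} gives $\Gamma'/f=g\varepsilon/L$, $g'=g(\varepsilon/L-m)$ and $y'=-\varepsilon/(nL)$. Hence
\begin{equation}\label{logder}
\Big(\log\frac{\Gamma'}{f}\Big)'(x)=\frac{2g}{L}+\frac{\varepsilon}{nL^2}-\frac{m(1+2\varepsilon)}{\varepsilon}.
\end{equation}

Consider $\phi(z)=\Gamma(x)/f(z)$ on $[x,y]$. It is convex, and
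\[
\phi(x)=g,\quad \phi(y)=1,\quad -m\phi\leq\phi'\leq n\phi,\quad
\int_x^y\phi=L,\quad \int_x^y(1-\phi)=2K.
\]
Let $x'\in(x,b)$ be the other point where $\phi=1$, and put
\[
B=\int_{x'}^y\phi,\qquad t=\frac{mB}{\varepsilon},\qquad v=\frac{mnB}{m+n}.
\]
From $-\phi'\leq m\phi$ we get $\int_x^{x'}\phi\geq\varepsilon/m$, so $L\geq\varepsilon(1+t)/m$. Substitute this into (\ref{logder}) and use $1+m/n=\varepsilon t/v$. The right side of (\ref{logder}) is then at most
\begin{equation}\label{bracket}
\frac{mt}{v(1+t)^2}\Big[1-2v-(1+2\varepsilon)\frac{tv}{\varepsilon}\Big].
\end{equation}
This is negative if $v\geq1/2$.

Suppose $v<1/2$. On $[x',y]$ use the variable $u=\int_{x'}^z\phi\in[0,B]$. Then $-m\leq d\phi/du\leq n$, so $1-\phi\leq\min\{mu,n(B-u)\}\leq v$. On $[x,x']$, the function $\phi$ lies above its tangent at $x$, whose slope is $-mg$. Therefore
\[
\frac{\varepsilon^2}{2mg}\leq\int_x^{x'}(\phi-1)dz\leq\int_{x'}^y(1-\phi)dz
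=\int_0^B\frac{1-\phi}{\phi}\,du\leq\frac{Bv}{2(1-v)}.
\]
Thus $tv/\varepsilon\geq(1-v)/g$. Since $1+2\varepsilon\geq g$, the bracket in (\ref{bracket}) is at most $-v<0$. This proves strict concavity.

For $z\leq x^*$, (\ref{tangent}) is the tangent inequality. It extends to $z>x^*$ because $\Gamma(z)\leq\Gamma(x^*)$. The intercept $\alpha$ is positive by strict concavity and $\Gamma(-\infty)=0$. \epf

\section{A Verification Theorem}

We now compare an arbitrary strategy with the threshold rules. The first step shows that profit cannot be earned without holding the position during a drawdown. The second shows that a definite part of that time must be spent in deep drawdown.

\begin{lem}\label{step1}
Let $x\leq x^*$, and let $\alpha,\beta$ be as in Lemma~\ref{concave}. There is a constant $\kappa>0$ such that every strategy satisfies, a.s.,
\[
P_T+\kappa L_{\tau_T}\leq\alpha\tau_T+\beta H_{\tau_T}(0)+o(T).
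\]
\end{lem}

\pf We work with the \emph{recovery price} $R_t=Z_t+U_t$. It behaves as follows.
\begin{itemize}
\item While the trader is flat, $R-Z$ is a nonnegative constant.
\item A purchase does not change $R$, and $R$ is constant while the trader is long.
\item A sale in the state $(Z,R)=(z,r)$ moves $R$ to $\max\{r+2K,z\}$ and raises $P$ by $(z-r-2K)^+$. If the sale is counted by $L$, then $z\leq r$.
\end{itemize}

\emph{Step 1: the test functions.} Let $\bar q=(\alpha+\beta\Pi)/f$, so that $\frac{\sigma^2}{2}\bar q'+\mu\bar q=\beta$. The sign of $\bar q'$ is that of $\beta f-\mu(\alpha+\beta\Pi)$. This function is strictly increasing, because its differential is $-(\alpha+\beta\Pi)d\mu$. It is negative near $-\infty$ and nonnegative at $b$. So $\bar q$ has a unique minimum point $c\leq b$, and $\mu(c)\bar q(c)=\beta$.

Put $q(z)=\bar q(\min\{z,c\})$. Then $q$ is positive, nonincreasing and $C^1$. It satisfies $q\leq\bar q$ and
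\begin{equation}\label{qprop}
k(z):=\frac{\sigma^2}{2}q'(z)+\mu(z)q(z)=\min\{\beta,\ \mu(z)q(c)\},\qquad fq\geq\Gamma.
\end{equation}
The last inequality is (\ref{tangent}) for $z\leq c$. For $z>c$ it follows from $q(c)\geq g(c)\geq g(z)$.

Choose $\underline x<\min\{c,x^*\}$ with $\Gamma(\underline x)\leq\alpha$. Then $f(\underline x)\leq\alpha$ as well, since $g(\underline x)>1$. Put
\[
w(z)=q(\max\{z,\underline x\}),\qquad C_0=\max\{1,(\alpha+\beta)/f(b)\}.
\]
For $z\geq r$ define
\[
u(z,r)=\begin{cases}f(r)q(r)/f(z)&\mbox{if }z\leq b,\\
\min\{f(r)q(r)/f(z),\ C_0\}&\mbox{if }z>b.\end{cases}
\]
By the choice of $C_0$, the function $u$ is continuous in $z$ and $u(r,r)=q(r)$. The cap $C_0$ is active on a right half-line. Define
\begin{align*}
v_0(z,r)=v_1(z,r)&=\int_b^z\Big(\alpha\frac{1-\Pi(\xi)}{f(\xi)}-q(\xi)\Big)d\xi+\int_b^r w(\xi)d\xi&&\mbox{for }z\leq r,\\
v_1(z,r)&=v_0(r,r)+\int_r^z\Big(\alpha\frac{1-\Pi(\xi)}{f(\xi)}-u(\xi,r)\Big)d\xi&&\mbox{for }z>r.
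\end{align*}
Then $v_1$ is $C^1$ in $z$, with a locally Lipschitz derivative.

All three integrands are bounded, uniformly in $r$. For $w$ this is clear. For $\xi\leq c$, the other two are at most $(\alpha+\beta)\Pi(\xi)/f(\xi)$ in absolute value, and $\Pi/f$ is increasing. For $\xi\geq c$, each of $(1-\Pi)/f$, $q$ and $u$ is bounded.

\emph{Step 2: between transactions.} Let $V_t=v_{h_t}(Z_t,R_t)$. While the trader is flat, the drift of $V$ is
\[
-\alpha-k(Z)+\frac{\sigma^2}{2}w'(R)+\mu(Z)w(R).
\]
If $R>c$, the last two terms sum to $\mu(Z)q(c)\geq k(Z)$. If $R<c$, they sum to at least $\frac{\sigma^2}{2}w'(R)+\mu(R)w(R)$, because $Z\leq R$ and $\mu$ is decreasing. This expression equals $\beta$ on $(\underline x,c)$, and is at least $\mu(c)q(c)=\beta$ on $(-\infty,\underline x)$. Since $k\leq\beta$, the drift is at least $-\alpha$ in every case.

While the trader is long and $Z<R$, that is, $U>0$, the drift is $-\alpha-k(Z)\geq-\alpha-\beta$. While the trader is long and $Z>R$, it is $-\alpha-(fu)'/\pi$. This equals $-\alpha$ where the cap is inactive. Where the cap is active, $Z>b$ and it equals $-\alpha-C_0\mu(Z)\geq-\alpha$.

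\emph{Step 3: at transactions.} A purchase does not change $V$. At a sale in the state $(z,r)$, the jump of $V$ is
\[
J=v_0(z,\max\{r+2K,z\})-v_1(z,r).
\]
If $z\leq r$, then $J=\int_r^{r+2K}w\geq\kappa:=2Kq(c)$. If $z>r$, then
\[
J\geq v_0(z,z)-v_1(z,r)=\int_r^z\big(u(\xi,r)-q(\xi)+w(\xi)\big)d\xi.
\]
Let $r'=\max\{r,\underline x\}$. For $r<\xi<r'$ the integrand is
\[
q(\underline x)-\beta\frac{\Pi(\xi)-\Pi(r)}{f(\xi)}
\geq q(\underline x)-\beta\frac{\Pi(\underline x)}{f(\underline x)}
=\frac{\alpha}{f(\underline x)}\geq1.
\]
For $\xi>r'$ it is $u(\xi,r)>0$. Moreover, $f(r)q(r)\geq\Gamma(r')$. This is (\ref{qprop}) if $r'=r$, and otherwise it follows from $f(r)q(r)\geq\alpha\geq\Gamma(\underline x)$. So, for $\zeta\geq r'$ and until the cap is reached,
\[
\int_{r'}^{\zeta}u(\xi,r)d\xi\geq\Gamma(r')S(r',\zeta)\geq\zeta-r'-2K.
\]
Beyond that point $u=C_0\geq1$, so the inequality between the outer terms persists. Hence $J\geq(z-r-2K)^+$, which is the increase in $P$.

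\emph{Step 4: summation.} Apply It\^o's formula up to and including the record sale at $\tau=\tau_T$. This gives
\[
v_0(Z_\tau,Z_\tau)-v_0(Z_0,Z_0)\geq P_T+\kappa L_\tau-\alpha\tau-\beta H_\tau(0)+m_\tau,
\]
where $m$ is a Brownian integral with bounded integrand. It\^o's formula holds for all times simultaneously, so $\tau$ need not be a stopping time. The left side is $o(T)$ by (\ref{small}), and $m_\tau=o(T)$. \epf

For the second step, note that $dU_t=-h_tdZ_t$ between sales, and that a sale moves $U$ upward, to $(U+2K)^+$. Also, $U$ vanishes at the start and just after the record sale. Let $\psi$ be nondecreasing, with $\psi'$ bounded, Lipschitz and piecewise $C^1$. It\^o's formula for $\psi(U_t)$ gives
\begin{equation}\label{basic}
\int_0^{\tau_T}h_t\Big(\frac{\sigma^2}{2}\psi''(U_t)-\mu(Z_t)\psi'(U_t)\Big)dt
\leq\sigma\int_0^{\tau_T}h_t\psi'(U_t)dW_t.
\end{equation}
The times at which $h_t=1$ and $U_t$ equals a given level have Lebesgue measure zero, so we may ignore the points where $\psi''$ jumps.

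The next lemma rests on the fact that lower half-lines collect the most drift among sets of given stationary probability. In this it resembles the isoperimetric inequality for log-concave laws on the line; see Bobkov \cite{Bobkov}.

\begin{lem}\label{step2}
For every strategy, every real $x$ and every $d\geq0$, a.s.,
\[
\frac{H_{\tau_T}(d)-T\,\Pi(x-d)}{\pi(x-d)}\geq\frac{H_{\tau_T}(0)-T\,\Pi(x)}{\pi(x)}-o(T).
\]
\end{lem}

\pf Take $\psi'(u)=S(x-\bar u,x)$, where $\bar u=\min\{u^+,d\}$. Then $\frac{\sigma^2}{2}\psi''(u)=I_{\{0<u<d\}}/\pi(x-u)$. By the first identity in (\ref{ident}), for $u\neq0,d$,
\begin{align*}
\frac{I_{\{u>0\}}}{\pi(x)}-\frac{I_{\{u>d\}}}{\pi(x-d)}-\frac{\sigma^2}{2}\psi''(u)+\mu(z)\psi'(u)
&=\int_{x-\bar u}^x\frac{\mu(z)-\mu(\xi)}{f(\xi)}d\xi\\
&\leq\int_{x-d}^x\frac{(\mu(z)-\mu(\xi))^+}{f(\xi)}d\xi=:\chi(z).
\end{align*}
Set $(z,u)=(Z_t,U_t)$, multiply by $h_t$ and integrate up to $\tau_T$. Since $\chi\geq0$, (\ref{basic}) gives
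\[
\frac{H_{\tau_T}(0)}{\pi(x)}-\frac{H_{\tau_T}(d)}{\pi(x-d)}\leq\int_0^T\chi(Z_t)dt+o(T).
\]
By the second identity in (\ref{ident}), $\int\chi\pi=\Pi(x)/\pi(x)-\Pi(x-d)/\pi(x-d)$. The ergodic theorem finishes the proof. \epf

\begin{thm}\label{main}
Let $0<\gamma\leq\gamma^*$, and let $x_\gamma$ be the solution of $\Gamma(x)=\gamma$ in $(-\infty,x^*]$.

{\rm(a)} The rule $\Lambda(x_\gamma,y(x_\gamma))$ satisfies, a.s.,
\[
Y_T/T\to\gamma\quad\mbox{and}\quad F_T(d)\to\Pi(x_\gamma-d)\quad\mbox{for all }d\geq0.
\]

{\rm(b)} For every strategy, the following holds a.s. We have $\limsup_{T\to\infty}Y_T/T\leq\gamma^*$, and along any sequence $T_n\to\infty$ with $\liminf_n Y_{T_n}/T_n\geq\gamma$,
\begin{equation}\label{dominance}
\liminf_{n\to\infty}F_{T_n}(d)\geq\Pi(x_\gamma-d)\quad\mbox{for all }d\geq0.
\end{equation}

{\rm(c)} If, in addition, $\liminf_{T\to\infty}L_T/T>0$, then {\rm(\ref{dominance})} is strict for every $d\geq0$.
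\end{thm}

\pf Part (a) follows from (\ref{banddd}), Lemma~\ref{profit} and the ergodic theorem.

For $x=x^*$ we have $\alpha=\gamma^*$ and $\beta=0$. Lemma~\ref{step1} and (\ref{small}) then give
\begin{equation}\label{top}
Y_T+\kappa L_{\tau_T}\leq\gamma^*\tau_T+o(T),
\end{equation}
which proves the first claim in (b).

Let $\gamma<\gamma^*$ and $x=x_\gamma$. Now $\beta>0$ and $\alpha+\beta\Pi(x)=\gamma$, so Lemma~\ref{step1} gives
\begin{equation}\label{under}
\beta\big(H_{\tau_T}(0)-T\,\Pi(x)\big)\geq Y_T-\gamma T+\kappa L_{\tau_T}-o(T).
\end{equation}
Combining this with Lemma~\ref{step2}, we obtain
\begin{equation}\label{master}
F_T(d)\geq\Pi(x-d)+\frac{\pi(x-d)}{\Gamma'(x)}\Big(\frac{Y_T}{T}-\gamma+\frac{\kappa L_{\tau_T}}{T}\Big)-o(1).
\end{equation}
Outside one null set this holds for all rational $d\geq0$. Since $F_T$ is nonincreasing and $\Pi$ is continuous, (\ref{dominance}) follows for all $d\geq0$. The case $\gamma=\gamma^*$ follows by letting $\gamma$ increase to $\gamma^*$ along a sequence.

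For (c), inequality (\ref{top}) gives $\liminf_n\tau_{T_n}/T_n>0$, and hence $\liminf_nL_{\tau_{T_n}}/T_n>0$. By (\ref{top}) again, $\gamma<\gamma^*$. Thus (\ref{master}) improves (\ref{dominance}) by a positive multiple of $\pi(x-d)$. \epf

\begin{rem}{\rm
By Fatou's lemma, the rule in (a) also minimizes the long-run average of $\ell(D_t)$, among strategies with profit rate at least $\gamma$, for every continuous nondecreasing $\ell\geq0$. The best rule for a given profit rate therefore does not depend on the choice of $\ell$.}
\end{rem}

\section{The Effect of a Stop-Loss}

Let $M<b$. A strategy \emph{obeys the stop-loss $M$} if $Z_t\geq M$ whenever $h_t=1$. It may resume trading in any manner after being stopped out. A strategy that quits for good at $M$ has profit rate zero, and the results below do not concern it.

For $d\geq0$ and $\delta,\theta>0$, take
\[
\psi'(u)=\frac{2}{\sigma^2\theta}\Big(e^{\theta\min\{(u-d)^+,\,\delta\}}-1\Big).
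\]
Then $\frac{\sigma^2}{2}(\psi''-\theta\psi')=I_{\{u>d\}}-e^{\theta\delta}I_{\{u>d+\delta\}}$, and (\ref{basic}) gives
\begin{equation}\label{ladder}
H_{\tau_T}(d)\leq e^{\theta\delta}\Big(H_{\tau_T}(d+\delta)+\frac1\theta\int_0^Th_t(\lambda(Z_t)-\theta)^+dt\Big)+m_{\tau_T}.
\end{equation}
Here $m$ is a Brownian integral with bounded integrand, and
\begin{equation}\label{qv}
\langle m\rangle_t\leq\frac{4e^{2\theta\delta}}{\sigma^2\theta^2}H_t(d).
\end{equation}

\begin{thm}\label{tail}
In the setting of Theorem~{\rm\ref{main}(b)}, suppose that the strategy obeys the stop-loss $M$. Then
\[
\liminf_{n\to\infty}F_{T_n}(d)\geq\Pi(x_\gamma)\,e^{-2\mu(M)d/\sigma^2}\quad\mbox{for all }d\geq0.
\]
\end{thm}

\pf With $\theta=\lambda(M)$, the time integral in (\ref{ladder}) vanishes. Hence $H_{\tau_T}(0)\leq e^{\theta\delta}H_{\tau_T}(\delta)+o(T)$ for every rational $\delta>0$. Combine this with (\ref{under}), and pass to general $d$ and to $\gamma=\gamma^*$ as before. \epf

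In the Ornstein--Uhlenbeck case, this exponential lower bound is to be compared with the Gaussian tail in Theorem~\ref{main}(a). The same difference appears in the maximal drawdown.

\begin{thm}\label{maxdd}
The following hold a.s.\ on the event $\{\liminf_{T\to\infty}Y_T/T>0\}$.

{\rm(a)} If the strategy obeys the stop-loss $M$, then
\[
\liminf_{T\to\infty}\frac{D^*_T}{\log T}\geq\frac{\sigma^2}{2\mu(M)}.
\]

{\rm(b)} If $\mu(z)=a(b-z)$, then every strategy satisfies
\[
\liminf_{T\to\infty}\frac{D^*_T}{\sqrt{\log T}}\geq\frac{\sigma}{\sqrt a}.
\]
For each rule $\Lambda(x,y)$ with $y>x+2K$, this ratio converges to $\sigma/\sqrt a$.
\end{thm}

\pf Apply (\ref{under}) with small rational $\gamma$. On the stated event there is then a random $\varepsilon>0$ with $H_{\tau_T}(0)\geq\varepsilon T$ for all large $T$.

Fix $\delta>0$ and positive numbers $\theta_0,\theta_1,\ldots$. Apply (\ref{ladder}) with $d=k\delta$ and $\theta=\theta_k$. Let $m^k$ be the martingale and $c_k$ the constant in (\ref{qv}). The exponential martingale inequality gives
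\[
\Pr\Big(\sup_t\Big(m^k_t-\frac{\langle m^k\rangle_t}{2c_k}\Big)\geq c_kj\Big)\leq e^{-j},\qquad j>0.
\]
By the Borel--Cantelli lemma, there is a finite random $\zeta>0$ such that
\[
m^k_t\leq\tfrac12H_t(k\delta)+c_k(\zeta+k)\quad\mbox{for all }k\mbox{ and }t.
\]
Put $E_k=\theta_k^{-1}\int_0^Th_t(\lambda(Z_t)-\theta_k)^+dt$. Then
\[
H_{\tau_T}(k\delta)\leq2e^{\theta_k\delta}\big(H_{\tau_T}((k+1)\delta)+E_k\big)+2c_k(\zeta+k).
\]
Let $n=\lfloor D^*_T/\delta\rfloor+1$, so that $H_{\tau_T}(n\delta)=0$. Iterating, we find for large $T$ that
\begin{equation}\label{iterate}
\varepsilon T\leq\sum_{k<n}A_k\big(E_k+2c_k(\zeta+k)\big),\qquad
A_k=2^{k+1}e^{(\theta_0+\cdots+\theta_k)\delta}.
\end{equation}

For (a), take $\theta_k=\lambda(M)$. Then $E_k=0$, and (\ref{iterate}) gives
\[
\log T\leq n(\lambda(M)\delta+\log2)+O(\log(n+1)).
\]
So $\liminf D^*_T/\log T\geq\delta/(\lambda(M)\delta+\log2)$. Let $\delta\to\infty$ through the integers.

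For (b), let $\delta=\sigma/\sqrt{2a}$ and $X_t=(b-Z_t)/\delta$. The stationary law of $X$ is standard normal, and $\lambda(Z_t)=X_t/\delta$. Fix a rational $\nu\in(0,1)$ and an integer $k_0\geq1$, and take $\theta_k\delta=(k+k_0)/\nu^2$. By the ergodic theorem, for large $T$ and all $k$,
\[
E_k\leq e^{-\nu(\theta_k\delta)^2/2}\int_0^T|X_t|e^{\nu X_t^2/2}dt\leq CTe^{-(k+k_0)^2/(2\nu^3)},
\]
where $C$ depends only on $\nu$. Hence
\[
\sum_kA_kE_k\leq CT\sum_{j\geq k_0}2^j\exp\Big(\frac{(j+1)^2}{2\nu^2}-\frac{j^2}{2\nu^3}\Big).
\]
The series converges, so this is at most $\varepsilon T/2$ when $k_0$ is large. There are countably many choices of $k_0$, so we may choose it depending on the path. The remaining terms in (\ref{iterate}) then give
\[
\log T\leq\frac{n^2}{2\nu^2}+O(n).
\]
Thus $\liminf D^*_T/\sqrt{\log T}\geq\nu\delta\sqrt2=\nu\sigma/\sqrt a$, and we let $\nu\to1$.

Finally, $X_t=e^{-at}(X_0+\widetilde W(e^{2at}-1))$ for a Brownian motion $\widetilde W$. The law of the iterated logarithm gives $\limsup X_t/\sqrt{2\log t}=1$. With (\ref{banddd}), this is the matching upper bound for $\Lambda(x,y)$. \epf

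We now turn to the rule backtested in \cite{SZ}, traded with one share. Let $M<x_0\leq x_1<x_2$. The rule buys whenever $Z$ enters $[x_0,x_1]$, sells whenever $Z$ leaves $(M,x_2)$, and continues indefinitely. Put
\[
G=x_2-x_1-2K,\qquad l=x_0-M+2K,\qquad p_i=\frac{S(M,x_i)}{S(M,x_2)},\quad i=0,1.
\]

\begin{thm}\label{three}
For this rule, a.s.,
\[
\frac{Y_T}{T}\to\gamma_M:=\frac{G}{S(x_1,x_2)}-\frac{l}{S(M,x_0)}.
\]
If $\gamma_M>0$, then $D^*_T/\log T\to1/\theta$ a.s., where $\theta$ is the unique solution of
\begin{equation}\label{root}
p_1+\frac{(1-p_1)p_0e^{\theta l}}{1-(1-p_0)e^{\theta l}}=e^{\theta G},\qquad 0<\theta<-\frac{\log(1-p_0)}{l}.
\end{equation}
\end{thm}

For $x_0=x_1$, the formula for $\gamma_M$ is the additive form of the one in \cite{BS}. The second assertion reduces to a classical fact about random walks.

\medskip
\pf The sales at $x_2$ divide time into i.i.d.\ cycles of mean length $S(x_1,x_2)$. A cycle with $N$ stop-outs earns $\xi=G-lN$, where
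\[
\Pr(N=0)=p_1,\qquad \Pr(N=j)=(1-p_1)p_0(1-p_0)^{j-1},\quad j\geq1.
\]
Since $EN=(1-p_1)/p_0=S(x_1,x_2)/S(M,x_0)$, the law of large numbers gives $\gamma_M$.

Equation (\ref{root}) reads $Ee^{-\theta\xi}=1$. The left side is strictly convex in $\theta$. It equals $1$ at $0$, has negative slope there when $\gamma_M>0$, and tends to infinity at the other end of the interval. So there is exactly one root.

Let $\Sigma_n$ be the total gain of the first $n$ cycles, and let $\Delta_n=\max_{i\leq j\leq n}(\Sigma_i-\Sigma_j)$. Within a cycle, the change in $Y$ is $-l$ times the number of stop-outs so far, plus a bounded term. The number of cycles grows linearly in $T$. It therefore suffices to prove that $\Delta_n/\log n\to1/\theta$.

Since $e^{-\theta\Sigma_n}$ is a martingale, $\Pr(\Delta_n>u)\leq ne^{-\theta u}$. The Borel--Cantelli lemma along $n=2^k$ gives the upper bound. For the lower bound, let $\bar m=E[-\xi e^{-\theta\xi}]>0$. The Cram\'er rate function of $-\xi$ equals $\theta\bar m$ at $\bar m$. By the Erd\H{o}s--R\'enyi law \cite{ER}, the largest average of $\lfloor\log n/(\theta\bar m)\rfloor$ consecutive terms among $-\xi_1,\ldots,-\xi_n$ tends to $\bar m$ a.s. Hence $\liminf\Delta_n/\log n\geq1/\theta$. \epf

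\begin{rem}{\rm
The constant in Theorem~\ref{maxdd}(a) is the best one that does not depend on $K$. Take $x_0=x_1=M+\eta$ and $x_2=M+2\eta<b$. As $K\to0$, the root of (\ref{root}) tends to $\eta^{-1}\log(p_0/(1-p_0))$. This tends to $\lambda(M)$ as $\eta\to0$.}
\end{rem}

\section{A Numerical Example}

We take the values used in \cite{SZ} for the Wal-Mart and Target pair:
\[
a=1,\qquad b=0,\qquad \sigma=0.56,\qquad K=0.001.
\]

\subsection*{The efficient rules}
Table 1 lists five of the rules $\Lambda(x,y(x))$, starting with $x=x^*$. By Theorem~\ref{main}, no strategy with the stated profit rate can improve on either of the last two rows. For instance, lowering the buying level from $-0.078$ to $-0.396$ gives up $11\%$ of the profit and removes $73\%$ of the mean drawdown.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
buying level $x$&$-0.078$&$-0.198$&$-0.396$&$-0.792$&$-1.188$\\ \hline
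selling level $y(x)$&0.078&0.110&0.208&0.461&0.808\\ \hline
profit rate $\Gamma(x)$&0.155&0.152&0.138&0.080&0.020\\ \hline
time in drawdown $\Pi(x)$&0.422&0.309&0.159&0.023&0.0013\\ \hline
mean drawdown&0.122&0.078&0.033&0.0034&0.00015\\ \hline
\end{tabular}

\medskip
Table 1. Efficient rules with varying buying level.
\end{center}

\subsection*{The rule with a stop-loss}
For $M=-0.2$, the thresholds reported in \cite{SZ} are
\[
(x_0,x_1,x_2)=(-0.142,-0.077,0.077).
\]
They give $p_0\approx0.223$, $p_1\approx0.459$, $\gamma_M\approx0.0062$ and $\theta\approx0.24$. With resumed trading, the maximal drawdown thus grows like $4.2\log T$. Deleting the stop-loss and trading $\Lambda(x_1,x_2)$ raises the profit rate to $0.155$ and lowers the maximal drawdown to $0.56\sqrt{\log T}$.

A different re-entry policy cannot close this gap. By Theorem~\ref{maxdd}(a), every strategy with this stop-loss and a positive profit rate has $\liminf D^*_T/\log T\geq0.784$. These are limits as $T\to\infty$, and they should not be read as estimates for a backtest of a few years.

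\section{Conclusion}

For a one-share trader and a spread with constant volatility and strictly decreasing drift, we have found the smallest long-run drawdown distribution compatible with each attainable positive profit rate. It is attained by a rule that never cuts a loss. In this model, the efficient way to reduce drawdown is to buy lower.

The results assume that the mean reversion persists. They do not address the use of a stop-loss as insurance against a breakdown of the pair. We have also not determined the frontier over a finite horizon, or for an account that takes both long and short positions in the spread.

\begin{thebibliography}{99}

\bibitem{ACX} A. Ananova, R. Cont and R. Xu, Model-free analysis of dynamic trading strategies, arXiv:2011.02870.

\bibitem{BS} R. Baviera and T. Santagostino Baldi, Stop-loss and leverage in optimal statistical arbitrage with an application to energy market, arXiv:1706.07021.

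\bibitem{Bertram} W. K. Bertram, Analytic solutions for optimal statistical arbitrage trading, {\it Physica A}, 389 (2010), 2234--2243.

\bibitem{Bobkov} S. Bobkov, Extremal properties of half-spaces for log-concave distributions, {\it Ann. Probab.}, 24 (1996), 35--48.

\bibitem{ELT} E. Ekstr\"om, C. Lindberg and J. Tysk, Optimal liquidation of a pairs trade, in {\it Advanced Mathematical Methods for Finance}, Springer, 2011.

\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, On a new law of large numbers, {\it J. Analyse Math.}, 23 (1970), 103--111.

\bibitem{GGR} E. Gatev, W. N. Goetzmann and K. G. Rouwenhorst, Pairs trading: performance of a relative-value arbitrage rule, {\it Rev. Financial Studies}, 19 (2006), 797--827.

\bibitem{GZ} S. J. Grossman and Z. Zhou, Optimal investment strategies for controlling drawdowns, {\it Math. Finance}, 3 (1993), 241--276.

\bibitem{HC} V. Hol\'y and M. \v{C}ern\'y, Bertram's pairs trading strategy with bounded risk, arXiv:2102.04160.

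\bibitem{HT} V. Hol\'y and P. Tomanov\'a, Estimation of Ornstein--Uhlenbeck process using ultra-high-frequency data with application to intraday pairs trading strategy, arXiv:1811.09312.

\bibitem{KL} K. M. Kaminski and A. W. Lo, When do stop-loss rules stop losses?, {\it J. Financial Markets}, 18 (2014), 234--254.

\bibitem{LL} T. Leung and X. Li, Optimal mean reversion trading with transaction costs and stop-loss exit, {\it Int. J. Theor. Appl. Finance}, 18 (2015), 1550020.

\bibitem{Lib} N. J. Libertini, The impact of stop losses on short-term countertrend trading strategies, {\it J. Investment Strategies}, 2013.

\bibitem{RW} L. C. G. Rogers and D. Williams, {\it Diffusions, Markov Processes and Martingales, Vol.~2: It\^o Calculus}, Cambridge University Press, 2000.

\bibitem{SZ} Q. Song and Q. Zhang, An optimal pairs-trading rule, {\it Automatica}, 49 (2013), 3007--3014; arXiv:1302.6120.

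\bibitem{ZJA} M. Zervos, T. C. Johnson and F. Alazemi, Buy-low and sell-high investment strategies, {\it Math. Finance}, 23 (2013), 560--578.

\bibitem{ZZ} H. Zhang and Q. Zhang, Trading a mean-reverting asset: buy low and sell high, {\it Automatica}, 44 (2008), 1511--1518.

\end{thebibliography}

\end{document}
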